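# How Many Functional Predictors Can a Kernel Machine Select?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The functional kernel machine regression (FKMR) of Naiman and Song selects functional predictors and their principal component features by placing a sparse group lasso penalty on scaling factors inside a kernel. We ask how large the selected model can be when there are $n$ subjects. The lasso saturates at $n$ variables, but for a nonlinear kernel the classical argument gives only a bound of order $n^2$. We prove that, for every dot-product kernel with nonnegative Taylor coefficients, each local minimizer selects at most $3n$ functional predictors, whatever the degree, the data and the tuning. It selects at most $3n+4.4\,n\{(1-\delta)/\delta\}^{2/3}$ features, where $\delta$ is the weight of the $\ell_1$ term, and the exponent $2/3$ cannot be lowered. For the Gaussian and other smooth radial kernels, the bound on predictors is $4n(1+\sqrt\omega)$ for an explicit quantity $\omega$, and this order is attained. For bounded data, Gaussian-kernel least squares therefore selects $O(n)$ predictors once the selection parameter is at least of order $n^{-1/2}$.

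**Keywords:** functional predictor; kernel machine; leverage; local minimizer; saturation; sparse group regularization

## 1. Introduction

Wearable devices can supply many curves per subject, and each curve yields several functional principal component (FPC) features. Candidate features may thus far outnumber the subjects. Naiman and Song [1] regress an outcome on such features through $h(\gamma\circ\mathbf z)$, where $h$ lies in a reproducing kernel Hilbert space and $\gamma$ is a penalized scaling vector. A feature is selected when its scale is nonzero.

For a linear selection method, one of the first things known is the largest model it can return. We ask the same question of FKMR, at both of its levels: how many functional predictors, and how many features, can it select from $n$ subjects?

### 1.1. Saturation of Linear Methods

The lasso always has a solution with at most $n$ nonzero coefficients [2,3], and the group lasso has one with at most $n$ active groups [4]. An optimal convex combination of kernels needs at most $n+1$ of them [5]. For bridge regression [6] and sparse Bayesian learning [7], the bound $n$ extends to local minima.

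These proofs share one idea. If too many weights are active, they can be moved along a line on which the fit is constant. This requires the model to be linear in the weights. For a nonlinear kernel the same device holds the whole Gram matrix fixed, and gives the bound $n(n+1)/2$.

### 1.2. Feature Selection inside a Kernel

Scaling factors inside a kernel go back to [8,9], and lasso-type versions are studied in [10–12]. Apart from a box constraint, the nonlinear objective of Allen [10] is the case $\delta=1$ below. Jordan, Liu and Ruan [13] showed that radial kernels can remove noise variables without any penalty, an effect they call self-penalization; see also [14]. The selection guarantees in this literature rest on distributional assumptions. We know of no deterministic bound that is linear in $n$ for a nonlinear kernel.

We obtain such bounds by holding the fit fixed only to first order. The penalty is concave in the squared scales. We show that the kernel can offset this concavity only in proportion to the leverages of the features, which sum to at most $n$. The tensor inequality used for this is classical in other settings: it is the convexity of norms along one-parameter groups of Kempf and Ness [15], and it underlies the lower bound on Mandel's photon-counting parameter [16].

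Section 2 sets out the model and Section 3 states the upper bounds. Section 4 gives designs that attain their orders, and Section 5 concludes. Proofs are in Appendix A.

## 2. Model and Estimation

Subject $i$ has features $\mathbf z_i\in\mathbb R^s$, divided into $p$ groups, one for each functional predictor. The scalar covariates form an $n\times q$ matrix $\mathbf X$ of rank $q\ge0$. We write $\circ$ for the entrywise product and put $\mathbf u_i=\gamma\circ\mathbf z_i$. The objective is

$$J(h,\beta,\gamma)=\mathcal L\big(\mathbf X\beta+(h(\mathbf u_i))_{i\le n}\big)+\frac{\lambda_1}{2}\|h\|_{\mathcal H_{\mathcal K}}^2+\lambda_2\rho(\gamma),\tag{1}$$

where $\lambda_1,\lambda_2>0$, $\delta\in[0,1]$ and

$$\rho=\sum_{\ell=1}^p\rho_\ell,\qquad \rho_\ell=(1-\delta)\|\gamma^\ell\|_2+\delta\|\gamma^\ell\|_1 .$$

The least-squares loss $\mathcal L(\mathbf F)=\|\mathbf Y-\mathbf F\|_2^2/(2n)$ gives Equation (5) of [1]. We allow any twice continuously differentiable $\mathcal L:\mathbb R^n\to\mathbb R$, which covers the logistic and Cox extensions suggested there.

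Let $\hat p$ be the number of nonzero groups $\gamma^\ell$ and $\hat s$ the number of nonzero scales $\gamma_j$. Put $L=2\lambda_2/\lambda_1$. The kernel satisfies one of the following two assumptions.

**Assumption 1** (Dot-product kernel). *$\mathcal K(\mathbf u,\mathbf u')=\kappa(\mathbf u^\top\mathbf u')$, where $\kappa(x)=\sum_{r\ge0}a_rx^r$ is entire and nonconstant, and all $a_r\ge0$. Its degree is $d\in\{1,2,\dots,\infty\}$.*

**Assumption 2** (Radial kernel). *$\mathcal K(\mathbf u,\mathbf u')=\varphi(\|\mathbf u-\mathbf u'\|_2^2)$, where $\varphi(x)=\int_0^\infty e^{-cx}\pi(dc)$ for a finite positive measure $\pi$ with finite second moment.*

The first class contains the polynomial and exponential kernels. The second contains the Gaussian kernel, $\varphi(x)=e^{-x}$, and the inverse multiquadrics. A fixed bandwidth can be absorbed into the features.

For $\mathbf v\in\mathbb R^s$, consider the path $\gamma_j(t)=\gamma_j\sqrt{1+tv_j}$. Dots denote derivatives along it at $t=0$. Let $\mathbf K=(\mathcal K(\mathbf u_i,\mathbf u_k))$ and $\mathbf G=(\mathbf u_i^\top\mathbf u_k)$, so that $\mathbf G$ is affine in $t$. With sums over selected features and groups,

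$$\dot\rho=\frac12\sum_\ell\sum_{j\in\ell}v_j\Big\{\delta|\gamma_j|+(1-\delta)\frac{\gamma_j^2}{\|\gamma^\ell\|_2}\Big\},\qquad
\ddot\rho=-\frac\delta4\sum_j|\gamma_j|v_j^2-\frac{1-\delta}4\sum_\ell\frac{(\sum_{j\in\ell}\gamma_j^2v_j)^2}{\|\gamma^\ell\|_2^3}.\tag{2}$$

**Lemma 1.** *At a local minimizer of (1), put $\alpha=-\nabla\mathcal L/\lambda_1$. Then $h=\sum_k\alpha_k\mathcal K(\cdot,\mathbf u_k)$, and*

*(i) $\alpha^\top\dot{\mathbf K}\alpha=L\dot\rho$ for every $\mathbf v$;*

*(ii) $\alpha^\top\ddot{\mathbf K}\alpha\le L\ddot\rho$ whenever $\dot{\mathbf K}\alpha$ lies in the column space of $\mathbf X$.*

The proof is in Appendix A.1. Lemma 1 recovers the classical bound

$$\hat s\le n(n+1)/2\qquad(\delta>0).\tag{3}$$

Indeed, a larger support carries some $\mathbf v\neq0$ with $\dot{\mathbf G}=0$. Then $\mathbf K$ is constant while $\ddot\rho<0$, contrary to (ii).

## 3. Theoretical Guarantees

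The condition in Lemma 1(ii) imposes only $n-q$ linear constraints on $\mathbf v$. To use it we need a lower bound on $\alpha^\top\ddot{\mathbf K}\alpha$, a quadratic form that can have order $n^2$ negative eigenvalues.

Let $\Pi$ be the orthogonal projector of $\mathbb R^s$ onto the span of $\mathbf u_1,\dots,\mathbf u_n$. Its diagonal entries are the leverages of the features, and $\operatorname{tr}\Pi\le n$. Under Assumptions 1 and 2 respectively, define

$$\mathbf R=\sum_{i,k}\alpha_i\alpha_k\kappa'(G_{ik})\,\mathbf u_i\mathbf u_k^\top,\qquad
\mathbf R=-2\sum_{i,k}\alpha_i\alpha_k\varphi'(\|\mathbf u_i-\mathbf u_k\|_2^2)\,\mathbf u_i\mathbf u_k^\top .$$

**Lemma 2** (Curvature inequality). *The matrix $\mathbf R$ is positive semidefinite, and*

$$\alpha^\top\ddot{\mathbf K}\alpha\ \ge\ -\mathbf v^\top(\Pi\circ\mathbf R)\mathbf v.\tag{4}$$

*This holds for all $\mathbf v$ under Assumption 1, and for all $\mathbf v$ with $\dot G_{11}=\dots=\dot G_{nn}=0$ under Assumption 2. Under Assumption 1 with $d<\infty$, also $\alpha^\top\ddot{\mathbf K}\alpha\le(d-1)\,\mathbf v^\top(\Pi\circ\mathbf R)\mathbf v$.*

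The degree does not appear in (4). This is why the next bound stays linear in $n$ for kernels with interactions of every order. For $\delta>0$, write $\vartheta=(1-\delta)/\delta$.

**Theorem 1** (Dot-product kernels). *Under Assumption 1, put $\chi=1-1/d$. Every local minimizer of (1) satisfies*

$$\hat p\le(1+2\chi)n-q\le3n.$$

*If $\delta>0$, it also satisfies*

$$\hat s\le(1+2\chi)n-q+3\hat p^{1/3}(\chi\vartheta n)^{2/3}\le3n+4.4\,n\,\vartheta^{2/3}.$$

For the linear kernel both bounds reduce to the classical $n-q$. For the values $\delta=0.95$ and $\delta=0.05$ suggested in [1], the number of features is at most $3.7n$ and $35n$ respectively.

A radial kernel has an additional term in its first-order condition, which is the source of self-penalization. We measure it by

$$\omega=\frac{\lambda_1\rho(\gamma)}{n\lambda_2}\max_j\Big[\sum_i\alpha_if_iz_{ij}^2\Big]_+,\qquad f_i=-\sum_k\varphi'(\|\mathbf u_i-\mathbf u_k\|_2^2)\,\alpha_k.\tag{5}$$

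For Gaussian-kernel least squares, $n\lambda_1\alpha_i$ is the $i$th residual and $f_i=h(\mathbf u_i)$.

**Theorem 2** (Radial kernels). *Under Assumption 2, every local minimizer of (1) satisfies*

$$\hat p\le4n(1+\sqrt\omega).$$

*If $\delta>0$, it also satisfies*

$$\hat s\le4n+3\hat p^{1/3}(\vartheta n)^{2/3}+4n\sqrt\omega/\delta .$$

**Corollary 1.** *Take the least-squares loss in Theorem 2. Suppose $|z_{ij}|\le B$, and put $\sigma^2=\|\mathbf Y\|_2^2/n$.*

*(i) We have $\omega\le B^2\sigma\,\varphi''(0)^{1/2}\,\|h\|_{\mathcal H_{\mathcal K}}\,\rho(\gamma)/(n\lambda_2)$.*

*(ii) Let the kernel be Gaussian and $q=0$. Every local minimizer with $J\le\sigma^2/2$, and in particular every global minimizer, has $\omega\le B^2\sigma^4/(4n\lambda_2^2)$. Hence, for every $\lambda_1>0$,*

$$\hat p\le4n+2B\sigma^2\sqrt n/\lambda_2 .$$

These results are proved in Appendices A.2–A.4. The consistency theorem of [1] describes a regime in which $\|h\|_{\mathcal H_{\mathcal K}}$ and $\rho(\gamma)$ stay bounded while $n\lambda_2\to\infty$. In any such regime with $B$ and $\sigma$ bounded, part (i) gives $\omega\to0$, so $\hat p\le(4+o(1))n$.

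## 4. Extremal Designs

In this section the loss is least squares and $q=0$. The first result shows that the exponent $2/3$ is correct, even for features with the structure of sample FPC scores.

**Theorem 3** (Number of features). *Let $n\ge17$, $0<\delta\le1/4$ and $m=\lfloor(n-1)/4\rfloor$.*

*(i) Let the kernel be Gaussian, or satisfy Assumption 1 with $a_2>0$. Put $g=\min\{m,\lfloor(2/\delta)^{2/3}\rfloor\}$. There are data with $m$ groups of $g$ features, and tuning parameters, for which a strict local minimizer selects all $mg$ features. The features have mean zero and variance one, and are uncorrelated within each group. In the Gaussian case, $\omega$ can be made arbitrarily small.*

*(ii) For $\kappa(x)=x^2$, there are data and tuning parameters for which every global minimizer has $\hat s\ge c\min\{n\delta^{-1/2},n^2\}$, where $c>0$ is an absolute constant.*

Combine part (i) with Theorem 1 and (3). For these $n$ and $\delta$, and every kernel in Assumption 1 with $a_2>0$, the largest number of features at a local minimizer is

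$$\Theta\big(\min\{n\delta^{-2/3},\,n^2\}\big),$$

with absolute constants. The next result shows that the bound on $\hat p$ in Theorem 2 has the right order throughout the range from $n$ to $n^2$.

**Theorem 4** (Dependence on $\omega$). *Let the kernel be Gaussian, $n=2m+1$ and $2\le g\le m$. There are data and tuning parameters for which a strict local minimizer has $\hat p=mg$ and $\omega\le8g^2$.*

Finally, the constant in Theorem 1 cannot be reduced to the lasso's constant of one.

**Proposition 1.** *For $\kappa(x)=x^2$ and even $n$, there are data with one feature per group, and tuning parameters, for which a strict local minimizer has $\hat p=\hat s=3n/2$.*

The proofs are in Appendices A.5–A.7.

Proposition 1 has a consequence for computation. With one feature per group, the linearized update in Equation (8) of [1] is a lasso with $n$ observations. If its solver returns a solution with at most $n$ nonzero entries, as it must when the solution is unique [3], the iterates cannot converge to this minimizer.

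## 5. Conclusions

Saturation at a multiple of $n$ survives when the sparse group lasso is moved inside a nonlinear kernel. It is unconditional for dot-product kernels. For smooth radial kernels it holds when $\omega$ is bounded, and it can fail otherwise. The bounds also give a check on algorithms that guarantee only stationarity, since a stationary point that exceeds them is not a local minimizer.

Two gaps remain. The best constant for $\hat p/n$ in Theorem 1 lies between $3/2$ and $3$, and between $3/2$ and $2$ for the quadratic kernel. The exponent $2/3$ is exact over local minimizers; over global minimizers alone, we have only placed it between $1/2$ and $2/3$.

## Appendix A. Technical Details and Proofs

### Appendix A.1. Proof of Lemma 1

Stationarity in $h$ gives the stated expansion. For $\mathbf b\in\mathbb R^q$, follow the curve

$$h_t=\sum_k\alpha_k\mathcal K(\cdot,\mathbf u_k(t)),\qquad\beta_t=\beta-t\mathbf b,\qquad\gamma(t).$$

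It is continuous, and the objective along it is

$$\mathcal L\big(\mathbf X\beta_t+\mathbf K(t)\alpha\big)+\tfrac12\lambda_1\alpha^\top\mathbf K(t)\alpha+\lambda_2\rho(\gamma(t)).$$

With $\mathbf b=0$, the first derivative is $-\frac12\lambda_1\alpha^\top\dot{\mathbf K}\alpha+\lambda_2\dot\rho$. It must vanish, which gives (i).

If $\mathbf X\mathbf b=\dot{\mathbf K}\alpha$, the argument of $\mathcal L$ has zero first derivative. The second derivative of the objective is then $-\frac12\lambda_1\alpha^\top\ddot{\mathbf K}\alpha+\lambda_2\ddot\rho$. It must be nonnegative, which gives (ii). □

### Appendix A.2. Proof of Lemma 2

Take Assumption 1 first. The matrix $(\kappa'(G_{ik}))$ is positive semidefinite by the Schur product theorem, and hence so is $\mathbf R$.

Put $\mathbf V=\operatorname{diag}(\mathbf v)$ and $\mathbf E=\Pi\mathbf V\Pi$, so that $\dot G_{ik}=\mathbf u_i^\top\mathbf E\mathbf u_k$. For $r\ge1$, let $T_r=\sum_i\alpha_i\mathbf u_i^{\otimes r}$, and let $\mathbf E_{(a)}$ denote $\mathbf E$ acting on the $a$th tensor factor. Define

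$$A_r=r(r-1)\sum_{i,k}\alpha_i\alpha_kG_{ik}^{r-2}\dot G_{ik}^2,\qquad B_r=r\sum_{i,k}\alpha_i\alpha_kG_{ik}^{r-1}\,\mathbf u_i^\top\mathbf E^2\mathbf u_k,$$

with $A_1=0$. Expanding the squares gives

$$\|\mathbf E_{(a)}T_r\|^2=\frac{B_r}{r},\qquad\Big\|\sum_{a=1}^r\mathbf E_{(a)}T_r\Big\|^2=A_r+B_r.$$

So $B_r\ge0$, and $0\le A_r+B_r\le rB_r$ by the triangle inequality. That is,

$$-B_r\le A_r\le(r-1)B_r.$$

Now $\sum_ra_rA_r=\alpha^\top\ddot{\mathbf K}\alpha$. Since $\mathbf R=\Pi\mathbf R\Pi$,

$$\sum_ra_rB_r=\operatorname{tr}(\mathbf E^2\mathbf R)=\operatorname{tr}(\mathbf V\Pi\mathbf V\mathbf R)=\mathbf v^\top(\Pi\circ\mathbf R)\mathbf v.$$

Both inequalities follow. No property of $\alpha$ was used.

Under Assumption 2, $K_{ik}=\int e^{-cG_{ii}}e^{-cG_{kk}}e^{2cG_{ik}}\pi(dc)$. If every $\dot G_{ii}$ vanishes, the diagonal of $\mathbf G$ is constant along the path. Apply the first case with $\kappa(x)=e^{2cx}$ and coefficients $\alpha_ie^{-cG_{ii}}$, then integrate over $c$. The moment assumption permits differentiation under the integral. □

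### Appendix A.3. Proofs of Theorems 1 and 2

Put $N=n-q$ under Assumption 1. Put $N=2n$ and $\chi=1$ under Assumption 2. A subscript $I$ on a matrix denotes a principal submatrix.

**Lemma A1.** *At a local minimizer, let $I_1,\dots,I_k$ be disjoint sets of selected features. Suppose there are numbers $\eta_a>0$ and $b>0$ such that $\operatorname{tr}\mathbf R_{I_a}\le b\,\eta_a$ for each $a$, and*

$$-L\ddot\rho\ge\sum_a\eta_a\xi_a^2\qquad\text{for every }\mathbf v=\sum_a\xi_a\mathbf 1_{I_a}.$$

*Then $k\le N+\chi bn$.*

**Proof.** Let $\mathbf S=\Pi\circ\mathbf R\succeq0$. We first find a matrix $\mathbf C\succeq0$ such that

$$\alpha^\top\ddot{\mathbf K}\alpha\ge-\mathbf v^\top\mathbf C\mathbf v,\qquad\mathbf 1_I^\top\mathbf C\mathbf 1_I\le\chi\,\mathbf 1_I^\top\mathbf S\mathbf 1_I\tag{A1}$$

for all $\mathbf v$ covered by (4) and all sets $I$. If $\chi=1$, take $\mathbf C=\mathbf S$.

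Otherwise $d<\infty$. Let $\mathbf M$ be the matrix of the form $\mathbf v\mapsto\alpha^\top\ddot{\mathbf K}\alpha$. Its entries

$$M_{jl}=\sum_{i,i'}(\alpha_iu_{ij}u_{il})\,\kappa''(G_{ii'})\,(\alpha_{i'}u_{i'j}u_{i'l})$$

are nonnegative, because $(\kappa''(G_{ii'}))\succeq0$. Take $\mathbf C=\chi\mathbf S-\mathbf M/d$. Lemma 2 gives $\mathbf C\succeq0$ and $\mathbf M+\mathbf C=\chi(\mathbf M+\mathbf S)\succeq0$, so (A1) holds.

Now restrict $\xi$ to the subspace on which both Lemma 1(ii) and (4) apply. Its codimension is at most $N$, and on it

$$\mathbf v^\top\mathbf C\mathbf v\ge-\alpha^\top\ddot{\mathbf K}\alpha\ge-L\ddot\rho\ge\sum_a\eta_a\xi_a^2.$$

By the Courant–Fischer theorem, the positive semidefinite $k\times k$ matrix with entries $\mathbf 1_{I_a}^\top\mathbf C\mathbf 1_{I_{a'}}/\sqrt{\eta_a\eta_{a'}}$ has at least $k-N$ eigenvalues that are at least one. Taking its trace,

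$$k-N\le\chi\sum_a\frac{\operatorname{tr}(\Pi_{I_a}\mathbf R_{I_a})}{\eta_a}\le\chi\sum_a\frac{\operatorname{tr}\Pi_{I_a}\operatorname{tr}\mathbf R_{I_a}}{\eta_a}\le\chi b\operatorname{tr}\Pi\le\chi bn.\qquad\square$$

We prove the two theorems together. Set $\omega=0$ under Assumption 1, and assume $\gamma\ne0$. Under Assumptions 1 and 2 respectively, differentiation gives

$$\alpha^\top\dot{\mathbf K}\alpha=\sum_jv_jR_{jj},\qquad\alpha^\top\dot{\mathbf K}\alpha=\sum_jv_j\Big(R_{jj}-2\gamma_j^2\sum_i\alpha_if_iz_{ij}^2\Big).$$

By Lemma 1(i), (2) and (5), a selected feature $j$ in group $\ell$ therefore satisfies

$$R_{jj}\le\frac L2\Big\{\delta|\gamma_j|+(1-\delta)\frac{\gamma_j^2}{\|\gamma^\ell\|_2}\Big\}+\frac{Ln\omega}{\rho}\gamma_j^2.\tag{A2}$$

*Predictors.* Fix $x>0$. At most $1/x$ groups have $\rho_\ell>x\rho$. Take the supports of the other selected groups as the sets in Lemma A1.

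If $\mathbf v$ equals $\xi_\ell$ on the support of group $\ell$, then $\rho_\ell(t)=\rho_\ell\sqrt{1+t\xi_\ell}$. So we may take $\eta_\ell=L\rho_\ell/4$. Summing (A2) over the group and using $\|\gamma^\ell\|_2\le\rho_\ell$ gives $b=2+4n\omega x$. Hence

$$\hat p\le N+2\chi n+\inf_{x>0}\Big(\frac1x+4n^2\omega x\Big)=N+2\chi n+4n\sqrt\omega.$$

*Features.* Let $\delta>0$, and fix $x,\tau>0$. At most $\hat p/\tau^2$ features have $|\gamma_j|>\tau\|\gamma^\ell\|_2$. Since $\delta\|\gamma\|_1\le\rho$, at most $1/(\delta x)$ have $|\gamma_j|>x\rho$. Take the other selected features as singletons in Lemma A1.

By (2), we may take $\eta_j=L\delta|\gamma_j|/4$. Then (A2) gives $b=2+2\vartheta\tau+4n\omega x/\delta$. Hence

$$\hat s\le N+2\chi n+\Big(\frac{\hat p}{\tau^2}+2\chi\vartheta n\tau\Big)+\frac1\delta\Big(\frac1x+4n^2\omega x\Big).$$

The infima of the two brackets are $3\hat p^{1/3}(\chi\vartheta n)^{2/3}$ and $4n\sqrt\omega$. The last inequality in Theorem 1 follows from $\hat p\le3n$ and $3^{4/3}<4.4$. □

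### Appendix A.4. Proof of Corollary 1

The residual vector is $\mathbf r=n\lambda_1\alpha$. By convexity, $(h,\beta)$ is optimal for the given $\gamma$, so $\|\mathbf r\|_2\le\|\mathbf Y\|_2$.

Let $\mathbf K_c=(e^{-c\|\mathbf u_i-\mathbf u_k\|^2})$. Two applications of the Cauchy–Schwarz inequality give

$$|f_i|\le\int c\,(\alpha^\top\mathbf K_c\alpha)^{1/2}\pi(dc)\le\varphi''(0)^{1/2}\|h\|_{\mathcal H_{\mathcal K}}.$$

Substituting in (5) proves (i).

In (ii), $\mathbf f=\mathbf K\alpha$ and $\mathbf Y=\mathbf f+\mathbf r$, with $\mathbf r^\top\mathbf f\ge0$. Thus $2\|\mathbf r\|_2\|\mathbf f\|_2\le\|\mathbf Y\|_2^2$, and $\lambda_1\sum_i\alpha_if_iz_{ij}^2\le B^2\sigma^2/2$. Also $\lambda_2\rho\le J\le\sigma^2/2=J(0,0)$. Substitute both bounds in (5). □

### Appendix A.5. Proof of Theorem 3

The remaining proofs share some notation. Put $\mu=n\lambda_1$. Minimizing (1) over $h$ leaves $\frac12\lambda_1(\Phi+L\rho)$, where

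$$\Phi=\min_h\Big\{\|h\|^2+\frac1\mu\sum_i(Y_i-h(\mathbf u_i))^2\Big\}=\mathbf Y^\top(\mathbf K+\mu\mathbf I)^{-1}\mathbf Y.$$

Any $\mu,L>0$ can be realized by a choice of $\lambda_1,\lambda_2$. With $\alpha=(\mathbf K+\mu\mathbf I)^{-1}\mathbf Y$,

$$\dot\Phi=-\alpha^\top\dot{\mathbf K}\alpha,\qquad\ddot\Phi=2(\dot{\mathbf K}\alpha)^\top(\mathbf K+\mu\mathbf I)^{-1}\dot{\mathbf K}\alpha-\alpha^\top\ddot{\mathbf K}\alpha.\tag{A3}$$

We use the standard fact that a critical point with positive definite Hessian persists, as a nearby strict local minimizer, under small $C^2$ perturbations.

Take a simple $g$-regular bipartite graph with sides $\mathcal A,\mathcal B$ of size $m$. Its *incidence design* has one subject for each vertex, and one feature $\mathbf e_a+\mathbf e_b$ for each edge $e=ab$. Write $w_e=\gamma_e^2$. The Gram matrix $\mathbf G_0(w)$ has diagonal entries $d_i=\sum_{e\ni i}w_e$, entry $w_e$ on each edge, and zeros elsewhere. At the point $w^*\equiv1/g$,

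$$d_i=1,\qquad\dot d_i=\bar v_i:=\frac1g\sum_{e\ni i}v_e.$$

**Part (i).** Here $g\ge4$ and $\delta g^{3/2}\le2$.

*Step 1: a limiting problem.* Use the incidence design, and group the edges by their endpoint in $\mathcal A$. Take $\mathbf K=\mathbf G_0\circ\mathbf G_0$ and $\mu=0$. Put $\theta=1-1/g$, and let the response be $\bar{\mathbf Y}=\theta(\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B})$.

At $w^*$, the eigenvalues of $\mathbf K$ lie in $[\theta,1+1/g]$ and $\alpha=\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B}$. Moreover,

$$(\dot{\mathbf K}\alpha)_i=2\theta\alpha_i\bar v_i,\qquad\alpha^\top\ddot{\mathbf K}\alpha=2\|\bar{\mathbf v}\|^2-\frac{4\|\mathbf v\|^2}{g^2}.$$

Thus $\dot\Phi=-(4\theta/g)\sum_ev_e$. By (2), $w^*$ is critical for $\Phi+L_0\rho$, where

$$L_0=\frac{8\theta}{1-\delta+\delta\sqrt g}\le8\theta.$$

By (2) and (A3),

$$\ddot\Phi+L_0\ddot\rho\ge\Big(\frac{8\theta^2}{1+1/g}-2-2\theta\Big)\|\bar{\mathbf v}\|^2+\Big(\frac4{g^2}-\frac{2\theta\delta}{\sqrt g}\Big)\|\mathbf v\|^2.$$

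The first coefficient equals $2(2g^2-9g+5)/\{g(g+1)\}$, which is positive for $g\ge4$. The second is positive because $\delta g^{3/2}\le2$ and $\theta<1$. So the Hessian is positive definite.

*Step 2: FPC scores.* For small $\varepsilon>0$, put $\zeta=(1-\sqrt{1-g\varepsilon^2})/g$, so that $\varepsilon^2-2\zeta+g\zeta^2=0$. Replace the feature of edge $ab$ by

$$\varepsilon\mathbf e_a+\mathbf e_b-\zeta\sum_{b'\sim a}\mathbf e_{b'}.$$

These columns are orthonormal within each group. They form a matrix $\mathbf D\mathbf Z_\varepsilon$, where $\mathbf D$ is diagonal with entries $\varepsilon$ on $\mathcal A$ and $1$ on $\mathcal B$, and $\mathbf Z_\varepsilon$ tends to the incidence design as $\varepsilon\to0$.

The full design consists of these $2m$ rows, their negatives, and $n'=n-4m\ge1$ zero rows. Its columns are centered, orthogonal within groups, and of squared norm $2$. A common rescaling, absorbed by $\gamma$ and $\lambda_2$, gives unit variances and leaves $\omega$ unchanged. Such columns are the sample FPC scores of the curves $\sum_k\sqrt{\varsigma_k}\,z^\ell_{ik}\phi_k$, for orthonormal $\phi_k$ and distinct $\varsigma_k>0$.

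*Step 3: the given kernel.* Write

$$\mathcal K(\mathbf u,\mathbf u')=\nu(\mathbf u)\nu(\mathbf u')\sum_ra_r(\mathbf u^\top\mathbf u')^r.$$

Here $\nu=1$ under Assumption 1. For the Gaussian kernel, $\nu(\mathbf u)=e^{-\|\mathbf u\|^2}$ and $a_r=2^r/r!$.

Give the first $2m$ rows, and also their negatives, the responses $\mathbf y=\sqrt{a_2}\,\varepsilon^2\mathbf D^2\bar{\mathbf Y}$. Give the zero rows response zero. Set $\gamma=\varepsilon\sqrt w$, $\mu=\varepsilon^9$ and $L=L_0/\varepsilon$.

Expand $h(\mathbf u)=\nu(\mathbf u)\sum_r\sqrt{a_r}\langle H_r,\mathbf u^{\otimes r}\rangle$, at cost $\sum_r\|H_r\|^2$. By symmetry, the odd terms vanish in the minimization defining $\Phi$. The zero rows multiply the cost of $H_0$ by $1+n'a_0/\mu$. Therefore

$$\Phi=\mathbf y^\top\Big[\Lambda\Big(a_0'\mathbf 1\mathbf 1^\top+\sum_{r=2,4,\dots}a_r\mathbf G^{\circ r}\Big)\Lambda+\frac\mu2\mathbf I\Big]^{-1}\mathbf y.\tag{A4}$$

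Here $a_0'=a_0/(1+n'a_0/\mu)\le\mu$. The matrices $\Lambda=\operatorname{diag}(\nu(\mathbf u_i))$ and $\mathbf G=\varepsilon^2\mathbf D\mathbf Z_\varepsilon\operatorname{diag}(w)\mathbf Z_\varepsilon^\top\mathbf D$ refer to the first $2m$ rows.

Divide the bracketed matrix by $a_2\varepsilon^4$ and multiply it on both sides by $\mathbf D^{-2}$. As $\varepsilon\to0$, we have $\Lambda\to\mathbf I$, the terms in $a_0'$ and $\mu$ are $O(\varepsilon)$, and the terms with $r\ge4$ are $O(\varepsilon^4)$. The result thus tends to $\mathbf G_0(w)\circ\mathbf G_0(w)$, in $C^2$ near $w^*$.

Hence $\Phi+L\rho$ tends in $C^2$ to the objective of Step 1. For small $\varepsilon$ it has a strict local minimizer near $w^*$, with all $mg$ scales nonzero.

In the Gaussian case, (A4) shows that $\alpha_i=O(\varepsilon^{-2}D_{ii}^{-2})$ on the nonzero rows, where $f_i=y_i-\mu\alpha_i=O(\varepsilon^2D_{ii}^2)$. So $\alpha_if_i=O(1)$ there, and $\omega=O(\rho/L)=O(\varepsilon^2)$.

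**Part (ii).** Now take $m=g=\lfloor\min\{n/2,\delta^{-1/2}\}\rfloor\ge2$, so that the graph is complete bipartite. Put all $g^2$ features in one group, and let $\mathbf Y=\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B}$ and $L=1$. As $\mu\downarrow0$, $\Phi$ increases to

$$\Phi_0=\sup_{\mathbf b}\{2\mathbf b^\top\mathbf Y-\mathbf b^\top\mathbf K\mathbf b\}.$$

The global minimizers stay bounded, and by monotonicity each of their limit points minimizes $\Phi_0+\rho$. Passing to a limit cannot enlarge the support. It therefore suffices to bound from below the support of a minimizer of $\Phi_0+\rho$.

Since $\Phi_0$ is homogeneous of degree $-4$ in $\gamma$, such a minimizer also minimizes the scale-free product $\Phi_0\rho^4$. Normalize it so that $\sum_ew_e=g$. Finiteness of $\Phi_0$ forces every $d_i>0$. Put

$$U=\sum_i\Big(\frac1{d_i}-1\Big)=\sum_i\frac{(d_i-1)^2}{d_i},\qquad W=\sum_{ab}\frac{w_{ab}^2}{d_ad_b}.$$

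Optimizing over $b_i$ proportional to $Y_i/d_i$ gives $W<g$ and

$$\Phi_0\ge\frac{(2g+U)^2}{2g-2W}.$$

At $w^*$ this is an equality, with $U=0$ and $W=1$. Also $\rho\ge\sqrt g$ always, while at $w^*$ we have $\rho\le\sqrt g(1+\delta g)\le\sqrt g(1+1/g)$. Comparing the minimizer with $w^*$ yields

$$1+\frac{U+W}{g}\le\frac{\{1+U/(2g)\}^2}{1-W/g}\le\frac{(1+1/g)^4}{1-1/g}\le1+\frac{20}g.$$

So $U,W\le20$, and hence every $d_i\le22$. By the Cauchy–Schwarz inequality, $20\ge W\ge g^2/(22^2\hat s)$, which gives $\hat s\ge g^2/10^4$.

Finally, take $\lfloor n/(2g)\rfloor$ disjoint copies of this design and pad with zero rows. The objective separates over the copies, so $\hat s\ge ng/(4\cdot10^4)$ for small $\mu$. □

### Appendix A.6. Proof of Theorem 4

Use the incidence design with one feature per group, so that $\rho=\|\gamma\|_1$. Add one zero row, whose response is a large absolute constant $c$. First let $\mu=0$. Taking the Schur complement of the zero row gives

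$$\Phi=c^2+\mathbf y^\top\mathbf H^{-1}\mathbf y,\qquad y_i=Y_ie^{d_i}-c,\qquad H_{ik}=e^{2G_{ik}}-1.$$

Put $k_g=g(e^{2/g}-1)$. For $g\ge2$, we have $k_g\le2(e-1)$ and $0\le k_g-e^{2/g}\le1$. At $w^*$, the eigenvalues of $\mathbf H$ lie within $k_g$ of $e^2-1$, so $0\prec\mathbf H\preceq10\,\mathbf I$.

For $\eta\in[1/2,1]$, let $\mathbf b=\mathbf 1_{\mathcal A}-\eta\mathbf 1_{\mathcal B}$, and choose $\mathbf Y$ so that $\mathbf y=\mathbf H\mathbf b$ at $w^*$. Then $\dot y_i=\psi_i\bar v_i$ and $\ddot y_i=\psi_i\bar v_i^2$, where $\psi_i=eY_i$ takes the values

$$\psi_{\mathcal A}=c+e^2-1-\eta k_g,\qquad\psi_{\mathcal B}=c-\eta(e^2-1)+k_g.$$

The first derivative is $\dot\Phi=2\mathbf b^\top\dot{\mathbf y}-\mathbf b^\top\dot{\mathbf H}\mathbf b=g^{-1}F(\eta)\sum_ev_e$, where

$$\begin{aligned}F(\eta)&=2(\psi_{\mathcal A}-\eta\psi_{\mathcal B})-2e^2(1+\eta^2)+4\eta e^{2/g}\\&=2c(1-\eta)-2(1+\eta^2)-4\eta(k_g-e^{2/g}).\end{aligned}$$

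For $c\ge5$, $F(1/2)>0$ and $F(1)\le-4$. Choose $\eta$ with $F(\eta)=-1/g$, and take $L=2g^{-3/2}$. Then $w^*$ is critical, and $L\ddot\rho=-\|\mathbf v\|^2/(2g^2)$.

The second derivative is

$$\ddot\Phi=2(\dot{\mathbf y}-\dot{\mathbf H}\mathbf b)^\top\mathbf H^{-1}(\dot{\mathbf y}-\dot{\mathbf H}\mathbf b)+2\mathbf b^\top\ddot{\mathbf y}-\mathbf b^\top\ddot{\mathbf H}\mathbf b.$$

Here $\psi_i=c+O(1)$ and $(\dot{\mathbf H}\mathbf b)_i=O(1)\,\bar v_i$, with absolute constants, and

$$\mathbf b^\top\ddot{\mathbf H}\mathbf b=4e^2\sum_ib_i^2\bar v_i^2-\frac{8\eta e^{2/g}\|\mathbf v\|^2}{g^2}.$$

So, for an absolute constant $C$ and all $c\ge C$,

$$\ddot\Phi\ge\Big\{\frac{(c-C)^2}5-2c-C\Big\}\|\bar{\mathbf v}\|^2+\frac{4\|\mathbf v\|^2}{g^2}.$$

For large $c$, the Hessian of $\Phi+L\rho$ is positive definite.

It remains to bound $\omega$. On the vertices, $\alpha_i=eb_i$ and $f_i=Y_i$. Since $F(\eta)<0$, every feature has

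$$\sum_i\alpha_if_iz_{ij}^2=\psi_{\mathcal A}-\eta\psi_{\mathcal B}\le2e^2<15.$$

As $\rho=m\sqrt g$, (5) gives $\omega<30\rho/(nL)<7.5g^2$. For small $\mu>0$, the strict local minimizer persists with full support and $\omega\le8g^2$. □

### Appendix A.7. Proof of Proposition 1

The objective separates over disjoint copies of a design, so it suffices to treat two subjects and three features. Let

$$\mathbf x^1=\tfrac{\sqrt6}4(1,1)^\top,\qquad\mathbf x^2=\tfrac14(3,-1)^\top,\qquad\mathbf x^3=\tfrac14(1,-3)^\top.$$

Put $\gamma_j=\|\mathbf x^j\|_2^2$, so that $\gamma=(3/4,5/8,5/8)$, and let feature $j$ be $\mathbf x^j/\gamma_j$. Take $\mu=1/3$, $L=4$ and $\mathbf Y=\frac43(1,-1)^\top$.

Then $\mathbf G=\mathbf K=\mathbf I$ and $\alpha=(1,-1)^\top$. By (A3), $\dot\Phi=-2\sum_j\gamma_jv_j=-L\dot\rho$, so $\gamma$ is critical. Introduce the coordinates

$$\xi_1=\frac{6v_1+5v_2+5v_3}{16},\qquad\xi_2=\frac{v_2-v_3}2,\qquad\xi_3=v_1-\frac{v_2+v_3}2.$$

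Then $\dot G_{11}=\xi_1+\xi_2/2$, $\dot G_{22}=\xi_1-\xi_2/2$ and $\dot G_{12}=3\xi_3/8$. Hence

$$\ddot\Phi+L\ddot\rho=4(\dot G_{11}^2+\dot G_{22}^2+\dot G_{12}^2)-\sum_j\gamma_jv_j^2=6\xi_1^2+\tfrac34\xi_2^2+\tfrac3{32}\xi_3^2,$$

which is positive definite. □
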